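# Multiobjective mixed symmetric duality with independent weights: trees, bridges and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study symmetric dual multiobjective programs in which each objective involves one block of minimizing variables and one block of maximizing variables. The objectives are then the edges of a bipartite multigraph, assumed connected. For the Mond-Weir type pair with support functions, weak duality holds for all convex-concave data exactly when the primal and dual weights have the same ratio around every cycle. An objective may be merely pseudoconvex-pseudoconcave exactly when it is a bridge. We introduce a derivative-free symmetric pair in which only the cycle ratios are fixed. It satisfies weak duality for arbitrary functions. It has no gap at any efficient value for continuous data on compact convex sets that are convex-concave on cycles and quasiconvex-quasiconcave on bridges. On a tree the weights disappear, and under strict quasiconvexity and quasiconcavity both efficient sets equal the set of Pareto saddle values. No graph with a cycle has this property.

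**MS Classification:** 90C29; 90C46; 49K35.

**Keywords:** symmetric duality, multiobjective programming, vector minimax theorem, generalized convexity, support function

## 1 Introduction

Symmetric duality goes back to Dorn [1] and Dantzig et al. [2]. Weir and Mond [3] carried it to several objectives, and Mond and Schechter [4] added support functions. Bector et al. [5], Mishra et al. [6] and Li and Gao [7] studied mixed models, in which the variables are split into blocks.

Two questions remain after [7]. First, the weight vector is a variable of each program, but weak duality compares only solutions with equal weights, and the strong and converse theorems freeze the weights in the second program. When do the two programs share an efficient frontier if each chooses its own weights? Second, one aim of [7] is to relax convexity on some of the objectives, and its Remark 3.1 asserts without proof that pseudoconvexity suffices. For which objectives is this possible?

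We show that both answers are determined by which objectives involve which blocks. Regard an objective $L_k(x^\alpha,y^\beta)$ as an edge joining the blocks $\alpha$ and $\beta$, and suppose that the resulting multigraph is connected, with $l$ edges and cycle rank $\rho$.

1. For the Mond-Weir type pair with convex-concave data, exactly $\rho$ of the $l-1$ weight parameters must be shared. Convexity can be relaxed to pseudoconvexity exactly on the bridges (Theorem 3.4).
2. A derivative-free pair sharing only these $\rho$ parameters satisfies weak duality for arbitrary functions (Theorem 3.1). For continuous data on compact convex sets, convex-concave on cycles and quasiconvex-quasiconcave on bridges, every efficient value of either program is a limit of feasible values of the other (Theorem 3.2).
3. On a tree no weights are needed. For continuous, strictly quasiconvex-quasiconcave data on compact convex sets, the two efficient sets coincide (Theorem 3.3). This is a vector form of the minimax theorem of Nikaidô [8] and Sion [9].
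4. Cycles are an obstruction for each individual convex-concave problem. If all weights are released, the values at regular saddle points that are efficient for both Mond-Weir programs form a set of dimension at most $l-1-\rho$ (Theorem 3.5). For the model of [7] this set is countable.

For a general vector function, minimax and maximin points differ [10], and the vector minimax theorems of [11,12] give one-sided comparisons. Equality can be recovered by passing to lattices of sets [13], whereas we keep vector values and the Pareto order. The closest earlier construction is the linear duality with matrix-valued objectives of Gale, Kuhn and Tucker [14]. Its pattern of weights corresponds to a complete bipartite graph, as does a zero-sum game with independent private types [15]. Minimax theorems for networks of zero-sum games [16,17] concern linear payoffs added with fixed weights. Our cycle condition is the condition for Harsanyi's consistency of beliefs [18] found by Rodrigues-Neto [19]. The separation step in Theorem 3.4 follows the argument for common priors in [20], and Lemma 3.1 uses Browder's selection method [21]. To our knowledge, the duality theorems on trees and general graphs and the criterion on bridges are new.

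## 2 Preliminaries

For vectors, $a\leqq b$ and $a<b$ are understood componentwise, and $a\le b$ means $a\leqq b$ and $a\ne b$. The symbols $\nleq$ and $\ngeq$ negate $\le$ and $\ge$. We write $e=(1,\dots,1)$, and $s(x|C)=\max\{x^Tw:w\in C\}$ for a nonempty compact convex set $C$.

Let $\Gamma$ be a finite connected bipartite multigraph with vertex classes $A,B$ and edges $1,\dots,l$. Edge $k$ joins $\alpha(k)\in A$ to $\beta(k)\in B$, and $E(\nu)$ is the set of edges at a vertex $\nu$. The cycle rank is $\rho=l-|A|-|B|+1$. Two parallel edges form a cycle. A *bridge* is an edge lying on no cycle.

The vertices carry nonempty subsets $X_\alpha$, $Y_\beta$ of Euclidean spaces, with products $X$, $Y$. Edge $k$ carries a function $L_k:X_{\alpha(k)}\times Y_{\beta(k)}\to\mathbf R$. We abbreviate $L_k(x^{\alpha(k)},y^{\beta(k)})$ to $L_k(x,y)$, and put $L=(L_1,\dots,L_l)$. The symbols $\nabla_1,\nabla_2$ refer to the two arguments.

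**Definition 2.1** A feasible value $c$ of a minimization problem is *efficient* if no feasible value $p$ satisfies $p\le c$. It is *weakly efficient* if none satisfies $p<c$. For maximization the inequalities are reversed.

**Definition 2.2** A point $(x,y)$ is a *Pareto saddle point* if $L(x',y)\nleq L(x,y)$ and $L(x,y')\ngeq L(x,y)$ for all $x'\in X$, $y'\in Y$.

The sets $E(\alpha)$ partition the edges, and so do the sets $E(\beta)$. Hence this definition says that each block is Pareto optimal for its own objectives when the other blocks are fixed.

**Definition 2.3** A function $h$ on a convex set is *strictly quasiconvex* if $h((1-\tau)a+\tau b)<\max\{h(a),h(b)\}$ for $a\ne b$ and $0<\tau<1$. A differentiable $h$ is *pseudoconvex* if $h(b)<h(a)$ implies $\nabla h(a)^T(b-a)<0$. The concave notions are obtained by changing sign.

A pseudoconvex function on $\mathbf R^n$ is quasiconvex, so $h(b)\leqq h(a)$ implies $\nabla h(a)^T(b-a)\leqq0$ [22]. A double name such as "convex-concave" refers to the first and second argument respectively.

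**Definition 2.4** Weights $\lambda,\mu>0$ in $\mathbf R^l$ are *equivalent*, written $\lambda\sim\mu$, if there are positive numbers $r_\alpha,t_\beta$ with $\lambda_k/\mu_k=r_{\alpha(k)}t_{\beta(k)}$ for every $k$.

Solving these equations along a spanning tree shows that $\lambda\sim\mu$ if and only if the *cycle ratio*
$$\frac{\lambda_{k_1}\lambda_{k_3}\cdots\lambda_{k_{2j-1}}}{\lambda_{k_2}\lambda_{k_4}\cdots\lambda_{k_{2j}}}$$
equals that of $\mu$ on every cycle $k_1,\dots,k_{2j}$. An equivalence class is specified by $\rho$ such ratios. Modulo scaling it is a manifold of dimension $|A|+|B|-2=l-1-\rho$. On a tree all positive weights are equivalent.

**Definition 2.5** A *piece* is either a single bridge or the nonempty edge set of a connected component of the graph obtained by deleting all bridges.

The pieces partition the edges. The incidence graph between vertices and pieces has no cycle. Indeed, a vertex meets at most one piece that is not a bridge. A cycle would therefore contain a bridge, and its other pieces would connect the ends of that bridge.

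## 3 Mixed type multiobjective symmetric duality

Fix an equivalence class $\Omega$ of weights. For $v\in Y_\beta$ and $u\in X_\alpha$, define vectors indexed by the pieces $Q$ meeting $\beta$ and $\alpha$ respectively:
$$W_\beta(x,\lambda,p;v)=\Big(\sum_{k\in Q\cap E(\beta)}\lambda_k\,[L_k(x,v)-p_k]\Big)_Q,$$
$$W_\alpha(y,\mu,d;u)=\Big(\sum_{k\in Q\cap E(\alpha)}\mu_k\,[d_k-L_k(u,y)]\Big)_Q .$$

**Primal problem** $(\mathrm P_\Omega)$:
$$\text{Min } p\quad\text{s.t.}\quad x\in X,\ \ \lambda\in\Omega,\ \ W_\beta(x,\lambda,p;v)\ngeq0\ \text{ for all }\beta\in B,\ v\in Y_\beta. \tag{1}$$

**Dual problem** $(\mathrm D_\Omega)$:
$$\text{Max } d\quad\text{s.t.}\quad y\in Y,\ \ \mu\in\Omega,\ \ W_\alpha(y,\mu,d;u)\ngeq0\ \text{ for all }\alpha\in A,\ u\in X_\alpha. \tag{2}$$

Replacing $L$ by $-L$ and exchanging $A$ and $B$ interchanges the problems, so the pair is symmetric. On a tree each piece is one edge and the weights play no role. Constraint (1) then says that no block $y^\beta$ can make its objectives dominate the corresponding part of $p$.

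**Theorem 3.1** (Weak duality). For arbitrary sets and functions, if $(x,\lambda,p)$ is feasible for $(\mathrm P_\Omega)$ and $(y,\mu,d)$ is feasible for $(\mathrm D_\Omega)$, then $p\nleq d$.

*Proof.* Write $\lambda_k/\mu_k=r_{\alpha(k)}t_{\beta(k)}$ and put $\pi_k=\lambda_k/t_{\beta(k)}=\mu_kr_{\alpha(k)}$. For a piece $Q$ and its vertices, set
$$g_{\beta,Q}=\sum_{k\in Q\cap E(\beta)}\pi_k[L_k(x,y)-p_k],\qquad g_{\alpha,Q}=\sum_{k\in Q\cap E(\alpha)}\pi_k[d_k-L_k(x,y)].$$
Take $v=y^\beta$ in (1) and $u=x^\alpha$ in (2). It follows that whenever $g_{\nu,Q}>0$, another piece $Q'$ at $\nu$ has $g_{\nu,Q'}<0$. Moreover, for each piece,
$$\sum_{\nu}g_{\nu,Q}=\sum_{k\in Q}\pi_k(d_k-p_k). \tag{3}$$

Suppose $p\le d$. All the sums (3) are nonnegative and one is positive, so some $g_{\nu,Q}>0$. Choose $Q'\ne Q$ with $g_{\nu,Q'}<0$. By (3), there is $\nu'\ne\nu$ with $g_{\nu',Q'}>0$. Repeating this gives an infinite walk in the incidence graph that never immediately retraces a step. This is impossible in a finite graph without cycles. ∎

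In particular, if $\pi\in\Omega$ and $z$ is a saddle point of $\pi^TL$, then $L(z)$ is feasible, and hence efficient, for both problems.

For strong duality we assume:

**(C)** The sets $X_\alpha,Y_\beta$ are compact and convex, and the $L_k$ are continuous. Each bridge is quasiconvex-quasiconcave, and every other objective is convex-concave.

**Lemma 3.1** Assume (C). Let $\omega\in\Omega$, $c\in\mathbf R^l$ and $\varepsilon>0$, and suppose that $c-\varepsilon e$ is not a feasible value of $(\mathrm D_\Omega)$. Then there are $x\in X$ and a nonzero $r\in\mathbf R^A_+$ with the following property. For every $\beta$ adjacent to the support of $r$ and every $v\in Y_\beta$, some piece $Q$ at $\beta$ satisfies
$$\sum_{k\in Q\cap E(\beta)}\omega_kr_{\alpha(k)}[L_k(x,v)-c_k]<0. \tag{4}$$

*Proof.* Suppose not. Consider the compact convex sets
$$\mathcal X=\{(r_\alpha,r_\alpha x^\alpha)_{\alpha\in A}: r\geqq0,\ e^Tr=1,\ x\in X\},$$
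$$\mathcal Y=\{(t_\beta,t_\beta y^\beta)_{\beta\in B}: t\geqq0,\ e^Tt=1,\ y\in Y\}.$$
For $a\in\mathcal X$ and $b\in\mathcal Y$, define
$$K(a,b)=\sum_k\omega_kr_{\alpha(k)}t_{\beta(k)}\,[L_k(x,y)-c_k+\varepsilon/2].$$
Terms with a zero coefficient vanish, and the $L_k$ are continuous and bounded. Hence $K$ and the sums in (4) are well defined and continuous in these coordinates.

Put $m_\beta(a)=\sum_{k\in E(\beta)}\omega_kr_{\alpha(k)}$. Let $R_\beta(a)$ be the set of $v\in Y_\beta$ for which the sum in (4) exceeds $-\varepsilon m_\beta(a)/(2l)$ for every piece at $\beta$. Each sum is concave in $v$, or is a nonnegative multiple of a quasiconcave function, so $R_\beta(a)$ is convex. By our supposition, for each $a$ some $R_\beta(a)$ is nonempty. Summing over the at most $l$ pieces gives
$$\sum_{k\in E(\beta)}\omega_kr_{\alpha(k)}[L_k(x,v)-c_k+\varepsilon/2]>0\qquad(v\in R_\beta(a)). \tag{5}$$

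The sets $\{a:v\in R_\beta(a)\}$ form an open cover of $\mathcal X$. Choose a finite subcover, indexed by $(\beta_j,v_j)$, and a subordinate partition of unity $\psi_j$. Let $b_j\in\mathcal Y$ be the point with $t_{\beta_j}=1$ and $y^{\beta_j}=v_j$, and put $\Phi(a)=\sum_j\psi_j(a)b_j$. At $\Phi(a)$, each block with $t_\beta>0$ has $y^\beta\in R_\beta(a)$, by convexity. Thus (5) gives
$$K(a,\Phi(a))>0\qquad(a\in\mathcal X). \tag{6}$$
Replace $\Phi$ by $(1-\tau)\Phi+\tau b_0$, where $b_0\in\mathcal Y$ has $t>0$. By compactness, (6) persists for small $\tau>0$. Every point of the compact set $\mathcal Y_0=\Phi(\mathcal X)$ now has $t>0$.

For $b\in\mathcal Y_0$, the weight $\mu_k=\omega_kt_{\beta(k)}$ belongs to $\Omega$, so $(y,\mu,c-\varepsilon e)$ violates (2). Hence, for some $\alpha$, the set of $u\in X_\alpha$ satisfying
$$\sum_{k\in Q\cap E(\alpha)}\omega_kt_{\beta(k)}[L_k(u,y)-c_k+\varepsilon/2]<0\quad\text{for all pieces }Q\text{ at }\alpha$$
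is nonempty. These sets are convex, and for fixed $u$ the condition is open in $b$. The same construction gives a continuous $\Psi:\mathcal Y_0\to\mathcal X$ with $K(\Psi(b),b)<0$. By Brouwer's theorem, $\Psi\circ\Phi$ has a fixed point $a$. Then $K(a,\Phi(a))<0$, contradicting (6). ∎

**Theorem 3.2** (Strong and converse duality). Assume (C).

(a) If $c$ is an efficient value of $(\mathrm P_\Omega)$, then $c-\varepsilon e$ is a feasible value of $(\mathrm D_\Omega)$ for every $\varepsilon>0$, and no feasible dual value $d$ satisfies $d\ge c$.

(b) If $c$ is an efficient value of $(\mathrm D_\Omega)$, then $c+\varepsilon e$ is a feasible value of $(\mathrm P_\Omega)$ for every $\varepsilon>0$, and no feasible primal value $p$ satisfies $p\le c$.

*Proof.* By symmetry and Theorem 3.1, only the first assertion of (a) needs proof. Let $(\bar x,\omega,c)$ be feasible, and suppose that $c-\varepsilon e$ is not a feasible dual value. Take $r,x$ from Lemma 3.1. Let $A_0$ be the support of $r$ and $B_0$ its set of neighbours. For $\tau>0$, define $x'$ to equal $x$ on $A_0$ and $\bar x$ elsewhere, and put
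$$\lambda_k=\begin{cases}\omega_kr_{\alpha(k)},&\alpha(k)\in A_0,\\ \tau\omega_k,&\alpha(k)\notin A_0,\end{cases}\qquad p_k=\begin{cases}c_k-\tau,&\beta(k)\in B_0,\\ c_k,&\beta(k)\notin B_0.\end{cases}$$
Then $\lambda\in\Omega$ and $p\le c$.

If $\beta\notin B_0$, then $W_\beta(x',\lambda,p;\cdot)=\tau W_\beta(\bar x,\omega,c;\cdot)$, so (1) holds at $\beta$. If $\beta\in B_0$, then as $\tau\to0$ the vector $W_\beta(x',\lambda,p;\cdot)$ converges uniformly to the vector of sums in (4). The least component of that vector is continuous and negative on the compact set $Y_\beta$. Thus $(x',\lambda,p)$ is feasible for small $\tau$, contradicting efficiency. ∎

Theorem 3.2 asserts the absence of a gap, not attainment. On a tree, strictness gives attainment as well.

**Theorem 3.3** (Duality on a tree). Let $\Gamma$ be a tree. Assume (C), with every $L_k$ strictly quasiconvex in its first argument and strictly quasiconcave in its second. Then the following sets are equal and nonempty: the efficient values of $(\mathrm P_\Omega)$, the efficient values of $(\mathrm D_\Omega)$, and the values of $L$ at Pareto saddle points.

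*Proof.* A Pareto saddle value is feasible for both problems, so it is efficient for both by Theorem 3.1.

For existence, give block $\beta$ the payoff $\min_{k\in E(\beta)}L_k$ and block $\alpha$ the payoff $-\max_{k\in E(\alpha)}L_k$. These payoffs are continuous and strictly quasiconcave in the block's own variable. A Nash equilibrium therefore exists [23]. Best replies are unique, so they are Pareto optimal, and the equilibrium is a Pareto saddle point.

Now let $c$ be an efficient primal value, attained with $\bar x$. We use the following consequence of compactness twice:

$(*)$ If $x$ is feasible with value $c$, and for some $\beta$ every $v\in Y_\beta$ has an edge $k\in E(\beta)$ with $L_k(x,v)<c_k$, then $c$ can be lowered on $E(\beta)$ and is not efficient.

By $(*)$, for each $\beta$ there is $\bar y^\beta$ with $L_k(\bar x,\bar y^\beta)\geqq c_k$ on $E(\beta)$. Feasibility forces equality. The point is unique, since the midpoint of two such points would give strict inequalities. Hence $L(\bar x,\bar y)=c$, each $\bar y^\beta$ is Pareto optimal, and
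$$\min_{j\in E(\beta)}[L_j(\bar x,v)-c_j]<0\qquad(v\ne\bar y^\beta). \tag{7}$$

Suppose that some $\bar x^\alpha$ is not Pareto optimal. Taking a midpoint, we obtain $u\in X_\alpha$ with $L_k(u,\bar y)<c_k$ for all $k\in E(\alpha)$. Let $x_\tau$ be $\bar x$ with this block replaced by $(1-\tau)\bar x^\alpha+\tau u$, where $0<\tau<1$.

Let $\beta$ be a neighbour of $\alpha$, and let $k$ be the unique edge between them. Choose an open neighbourhood $V$ of $\bar y^\beta$ on which $L_k(u,v)<c_k$. On the compact set $Y_\beta\setminus V$, inequality (7) persists at $x_\tau$ for small $\tau$. For $v\in V$ there are two cases.

- Some $j\in E(\beta)\setminus\{k\}$ has $L_j(\bar x,v)<c_j$. This objective is unchanged at $x_\tau$.
- There is no such $j$. Then $L_k(\bar x,v)\leqq c_k$, by (7) or because $v=\bar y^\beta$. Strict quasiconvexity gives $L_k(x_\tau,v)<c_k$.

Thus the condition on $\beta$ in $(*)$ holds at every neighbour of $\alpha$, and the other constraints are unchanged. This contradicts efficiency. So $(\bar x,\bar y)$ is a Pareto saddle point. The dual assertion follows by symmetry. ∎

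We next treat the differential form of the pair. Let $X_\alpha=\mathbf R_+^{n_\alpha}$ and $Y_\beta=\mathbf R_+^{m_\beta}$, with all dimensions positive, and let
$$L_k=f_k+s(x^{\alpha(k)}|C_k)-s(y^{\beta(k)}|D_k),$$
where $f_k$ is differentiable on the whole space and $C_k,D_k$ are nonempty compact convex sets.

**Primal problem (MP):** Minimize $H$, where $H_k=f_k(x,y)+s(x^{\alpha(k)}|C_k)-\zeta_k^Ty^{\beta(k)}$, subject to $x\geqq0$, $\zeta_k\in D_k$, $\lambda>0$ and
$$q^\beta:=\sum_{k\in E(\beta)}\lambda_k[\nabla_2f_k(x,y)-\zeta_k]\leqq0,\qquad (y^\beta)^Tq^\beta\geqq0\qquad(\beta\in B). \tag{8}$$

**Dual problem (MD):** Maximize $G$, where $G_k=f_k(u,v)-s(v^{\beta(k)}|D_k)+w_k^Tu^{\alpha(k)}$, subject to $v\geqq0$, $w_k\in C_k$, $\mu>0$ and
$$q^\alpha:=\sum_{k\in E(\alpha)}\mu_k[\nabla_1f_k(u,v)+w_k]\geqq0,\qquad (u^\alpha)^Tq^\alpha\leqq0\qquad(\alpha\in A). \tag{9}$$

Let $S$ be a set of objectives. Call the data *$S$-admissible* if $f_k$ is convex-concave for $k\notin S$, while for $k\in S$ the functions $f_k(\cdot,v)+w^T(\cdot)$ are pseudoconvex and the functions $f_k(x,\cdot)-\zeta^T(\cdot)$ are pseudoconcave, for all $x,v\geqq0$, $w\in C_k$ and $\zeta\in D_k$.

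**Theorem 3.4** (Exact conditions for weak duality). Given $\lambda,\mu>0$ and $S$, the following are equivalent.

(a) For all $S$-admissible data, $H\nleq G$ whenever the two solutions are feasible with weights $\lambda$ and $\mu$.

(b) $\lambda\sim\mu$, and every objective in $S$ is a bridge.

If (b) fails, there are smooth $S$-admissible data with $C_k=D_k=\{0\}$ and two Pareto saddle points $z,z'>0$ such that $L(z)<L(z')$. The point $z$ is feasible for both programs with weight $\lambda$, and $z'$ is feasible for both with weight $\mu$. If $\lambda\not\sim\mu$, the objectives can be taken to be strongly convex-concave quadratics.

*Proof.* Assume (b), and let $\Omega$ be the class of $\lambda$. Take a feasible solution of (MP) and a block $\beta$. For $k\in E(\beta)$, put
$$h_k(v)=f_k(x,v)+s(x^{\alpha(k)}|C_k)-\zeta_k^Tv.$$
Then $h_k(v)\geqq L_k(x,v)$ and $h_k(y^\beta)=H_k$. For every piece $Q$ at $\beta$, the function $h_Q=\sum_{k\in Q\cap E(\beta)}\lambda_kh_k$ is pseudoconcave, because it is concave or has a single term.

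Suppose $W_\beta(x,\lambda,H;v)\ge0$ for some $v\geqq0$. Then $h_Q(v)\geqq h_Q(y^\beta)$ for every $Q$, with one strict inequality. Hence $\nabla h_Q(y^\beta)^T(v-y^\beta)\geqq0$ for every $Q$, again with one strict inequality. Adding gives $(v-y^\beta)^Tq^\beta>0$, contrary to (8). Thus $H$ is a feasible value of $(\mathrm P_\Omega)$. Likewise $G$ is a feasible value of $(\mathrm D_\Omega)$, and Theorem 3.1 gives (a).

Next suppose $\lambda\not\sim\mu$. Consider the subspaces
$$U=\Big\{a\in\mathbf R^l:\sum_{k\in E(\alpha)}\mu_ka_k=0\ \ \forall\alpha\Big\},\qquad V=\Big\{b\in\mathbf R^l:\sum_{k\in E(\beta)}\lambda_kb_k=0\ \ \forall\beta\Big\}.$$
If $U+V$ contained no strictly positive vector, Gordan's theorem [22] would give $\pi\ge0$ orthogonal to both subspaces. Then $\pi_k=r_{\alpha(k)}\mu_k=t_{\beta(k)}\lambda_k$ for some $r,t\geqq0$. Connectedness forces $r,t>0$, so $\lambda\sim\mu$, a contradiction. We may therefore choose $a\in U$ and $b\in V$ with $a+b>0$.

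On edge $k$, write $\xi=x_1^{\alpha(k)}-1$ and $\eta=y_1^{\beta(k)}-1$, and define
$$f_k=b_k\eta+\frac{a_k+b_k}{4}(\xi^2-\eta^2)+\frac{a_k-b_k}{2}\xi\eta+\sum_{j\geqq2}(x_j^{\alpha(k)}-1)^2-\sum_{j\geqq2}(y_j^{\beta(k)}-1)^2. \tag{10}$$
Let $z$ have all coordinates equal to $1$. Obtain $z'$ by changing the first coordinate of every block to $2$. The derivative of $f_k$ in $(\xi,\eta)$ is $(0,b_k)$ at $z$ and $(a_k,0)$ at $z'$, and all other partial derivatives vanish at both points. So $z$ is a stationary saddle point of $\lambda^Tf$, and $z'$ is one of $\mu^Tf$. Finally, $f(z)=0<(a+b)/2=f(z')$.

It remains to treat the case where $\lambda\sim\mu$ and some $k\in S$ lies on a cycle. Doubling $\lambda_k$ changes the ratio of that cycle, and gives a weight $\tilde\lambda\not\sim\mu$. Construct (10) for $\tilde\lambda$ and $\mu$. Replace $f_k$ by $\varphi\circ f_k$, where $\varphi$ is smooth and
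$$\varphi'>0,\qquad \varphi'(f_k(z))=2,\qquad \varphi'(f_k(z'))=1.$$
The new objective is pseudoconvex-pseudoconcave. The points $z,z'$ are now stationary for the weights $\lambda,\mu$. An increasing transformation preserves Pareto saddle points and the strict inequality between the values. ∎

**Corollary 3.1** If $\Gamma$ has a cycle, there are strongly convex-concave quadratic objectives on boxes whose Pareto saddle values are not the efficient set of any vector program. Thus the conclusion of Theorem 3.3 characterizes trees, however the two programs are formulated.

*Proof.* Choose inequivalent weights and restrict (10) to boxes containing $z$ and $z'$. An efficient set cannot contain two strictly ordered values. ∎

**Remark 3.1** Theorem 3.1 uses no convexity, so the $F$-convexity of [7] can also be used, with one functional for each block. Under its conditions (I)–(IV), inequality (19) of [7], applied at $\beta$, gives $\sum_{k\in E(\beta)}\lambda_k[L_k(x,v)-H_k]\leqq0$, which implies (1). The dual side is similar.

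Our last theorem concerns one fixed problem, with all $f_k$ convex-concave. Call $\bar z=(\bar x,\bar y)\geqq0$ a *regular saddle point* for a weight $\bar\pi>0$ if the following conditions hold.

**(R1)** The functions $f_k$ and the support functions are $C^\infty$ near $\bar z$. The partial derivatives of $\bar\pi^TL$ vanish in the positive coordinates of $\bar z$. They are positive in the zero coordinates of $\bar x$ and negative in those of $\bar y$.

**(R2)** With respect to the positive coordinates, $\nabla_{11}(\bar\pi^TL)$ is positive definite and $\nabla_{22}(\bar\pi^TL)$ is negative definite.

**(R3)** At each vertex $\nu$, the gradients of the $L_k$, $k\in E(\nu)$, with respect to the positive coordinates of that block have rank $|E(\nu)|-1$.

The rank in (R3) is the largest that (R1) allows. A regular saddle point is the unique saddle point of $\bar\pi^TL$. By the implicit function theorem, the weights having one form an open set $\mathcal W$, and the saddle point $z(\pi)$ is smooth on $\mathcal W$.

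**Theorem 3.5** (Dimension of the common frontier). Let all $f_k$ be convex-concave, let $\bar\pi\in\mathcal W$, and put $c=L(z(\bar\pi))$.

(a) The values $L(z(\pi))$, for $\pi\sim\bar\pi$ near $\bar\pi$, form a manifold of dimension $l-1-\rho$. They are efficient for both (MP) and (MD) when the weights are restricted to the class of $\bar\pi$.

(b) Suppose that $c$ is weakly efficient for both (MP) and (MD) with unrestricted weights. Then every $\omega$ near $\bar\pi$ is equivalent to a weight $\pi\in\mathcal W$ with $L(z(\pi))=c$.

(c) The set of values at regular saddle points that are weakly efficient for both programs with unrestricted weights has Hausdorff dimension at most $l-1-\rho$. It is countable if $|A|=|B|=1$.

*Proof.* Keep the zero coordinates of $\bar z=z(\bar\pi)$ at zero, and differentiate only in the others. The strict signs in (R1) persist nearby. Hence a point $z$ near $\bar z$ satisfying $\sum_{k\in E(\beta)}\lambda_k\nabla_2L_k(z)=0$ for every $\beta$, with $\lambda$ near $\bar\pi$, is feasible for (MP). Here we take $\zeta_k=\nabla s(y^{\beta(k)}|D_k)$, which gives $H=L(z)$. The same holds for (MD).

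For $\omega$ near $\bar\pi$, put $\pi_k=\omega_k\exp(\sigma_{\alpha(k)}+\tau_{\beta(k)})$, where $\sum_\alpha\sigma_\alpha=\sum_\beta\tau_\beta=0$. Consider the following system in $(z,\sigma,\tau,\gamma)$, with $\gamma\in\mathbf R$:
$$\sum_k\pi_k\nabla L_k(z)=0, \tag{11}$$
$$\sum_{k\in E(\nu)}\pi_k[L_k(z)-c_k-\gamma]=0\qquad(\nu\in A\cup B). \tag{12}$$
The left sides of (12) have the same total over $A$ as over $B$. After one of these equations is discarded, the system is square. For $\omega=\bar\pi$ it has the solution $(\bar z,0,0,0)$.

Let $((\xi,\eta),\dot\sigma,\dot\tau,\dot\gamma)$ lie in the kernel of its linearization there. Put
$$a_k=\nabla_1L_k^T\xi^{\alpha(k)},\qquad b_k=\nabla_2L_k^T\eta^{\beta(k)},\qquad \theta_k=\dot\sigma_{\alpha(k)}+\dot\tau_{\beta(k)}.$$
Stationarity gives $\sum_{E(\alpha)}\bar\pi_ka_k=0$ and $\sum_{E(\beta)}\bar\pi_kb_k=0$. The linearization of (12) is $\sum_{E(\nu)}\bar\pi_k(a_k+b_k-\dot\gamma)=0$. Summing over $A$ gives $\dot\gamma=0$. Consequently both $\bar\pi_ka_k$ and $\bar\pi_kb_k$ sum to zero at every vertex, and $\sum_k\bar\pi_k\theta_k(a_k-b_k)=0$.

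Pairing the linearization of (11) with $(\xi,-\eta)$ now gives
$$\xi^T\nabla_{11}(\bar\pi^TL)\xi-\eta^T\nabla_{22}(\bar\pi^TL)\eta=0.$$
By (R2), $\xi=\eta=0$. The linearization of (11) and (R3) then make $\theta_k$ constant on every $E(\nu)$. Connectedness and the normalization give $\dot\sigma=\dot\tau=0$. Thus the linearization is invertible.

(a) Take $\omega=\bar\pi$. A direction annihilated by the derivative of $(\sigma,\tau)\mapsto L(z(\pi))$ has $a_k+b_k=0$ for all $k$. With $\dot\gamma=0$ it lies in the kernel just computed, so it is zero. The map is therefore an immersion of dimension $|A|+|B|-2$. Its values are feasible for both programs, and are efficient within the class by Theorem 3.4.

(b) The implicit function theorem solves (11)–(12) smoothly in $\omega$. Write $z=(x,y)$ for the solution. We claim that $\gamma(\omega)=0$ for $\omega$ near $\bar\pi$.

For each $\beta$, consider the equations in $(v,(\lambda_k)_{k\in E(\beta)},\delta)$
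$$\sum_{k\in E(\beta)}\lambda_k\nabla_2L_k(x,v)=0,\qquad L_k(x,v)=c_k+\delta\quad(k\in E(\beta)), \tag{13}$$
normalized by $\sum_{E(\beta)}\lambda_k=\sum_{E(\beta)}\bar\pi_k$. At $x=\bar x$ they have the solution $(\bar y^\beta,\bar\pi,0)$, and their linearization is invertible. Indeed, for a vector in its kernel, weighting the second group of equations by $\bar\pi$ gives $\dot\delta=0$. Pairing the first with $\dot v$ then gives $\dot v=0$, by (R2). Finally, (R3) and the normalization give $\dot\lambda=0$.

So (13) has a nearby solution, with $v=v^\beta$ and $\delta=\delta_\beta$. Concavity, (11) and (12) yield
$$\sum_{k\in E(\beta)}\pi_k(c_k+\delta_\beta)=\sum_{k\in E(\beta)}\pi_kL_k(x,v^\beta)\leqq\sum_{k\in E(\beta)}\pi_kL_k(x,y)=\sum_{k\in E(\beta)}\pi_k(c_k+\gamma).$$
If $\gamma<0$, all the $\delta_\beta$ are negative. The solutions of (13) then form a feasible point of (MP) with value strictly below $c$, a contradiction. By symmetry, weak efficiency for (MD) excludes $\gamma>0$. This proves the claim.

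We now have $\sum_k\pi_k[L_k(z)-c_k]=0$ identically in $\omega$. Differentiate with respect to $\log\omega_j$. The contribution of $z$ vanishes by (11), and those of $\sigma,\tau$ vanish by (12). What remains is $\pi_j[L_j(z)-c_j]=0$. Hence $L(z)=c$.

(c) Choose a countable dense set of positive weights $\omega$. By (b), every value in question equals $L(z(\pi))$ for some $\pi\in\mathcal W$ equivalent to one of them. Modulo scaling, each class is a manifold of dimension $l-1-\rho$, and $L(z(\pi))$ is smooth. When $|A|=|B|=1$, each class is a single ray. ∎

## 4 Special cases

**(i) One edge.** Theorems 3.1 and 3.2 give $\min_x\max_yL=\max_y\min_xL$ for a continuous quasiconvex-quasiconcave function on compact convex sets [8,9].

**(ii) A star with centre in $A$.** Problem $(\mathrm P_\Omega)$ minimizes the vector of worst cases $(\max_vL_k(x,v))_k$, which are the security levels of [24]. Under (C), Theorem 3.2 certifies each efficient value to any accuracy with one scenario $y^k$ for each objective. Only quasiconvexity and quasiconcavity are needed.

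**(iii) A path with three edges.** The objectives $L_1(x^1,y^1)$, $L_2(x^1,y^2)$, $L_3(x^2,y^2)$ form the smallest tree in which a minimizing block and a maximizing block both face a trade-off. Theorem 3.3 applies. After a fourth objective $L_4(x^2,y^1)$ is added, Theorem 3.4 requires the two Mond-Weir programs to share the ratio $\lambda_1\lambda_3/(\lambda_2\lambda_4)$, and none of the four objectives can be merely pseudoconvex-pseudoconcave.

**(iv) A complete bipartite graph.** Suppose each side has at least two blocks, and let $\Omega$ be the class of $e$. The constraints become
$$\sum_ir_i[L_{ij}(x^i,v)-p_{ij}]\leqq0\quad\forall j,v,\qquad \sum_jt_j[L_{ij}(u,y^j)-d_{ij}]\geqq0\quad\forall i,u,$$
with independent $r,t>0$. This is a nonlinear analogue of the matrix duality of [14].

**(v) The model of Li and Gao.** In [7] every objective involves all the variables. After merging $(x^1,x^2)$ and $(y^1,y^2)$, the graph consists of $l$ parallel edges. For $l\geqq2$ there is no bridge, and normalized weights are equivalent only when they are equal. The examples of Theorem 3.4 can be placed in each of the two summands of that model. For instance, with $\xi=x-1$ and $\eta=y-1$, take
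$$f_1=-3\eta+\tfrac14(\xi^2-\eta^2)+\tfrac72\xi\eta,\qquad f_2=3\eta+\tfrac14(\xi^2-\eta^2)-\tfrac52\xi\eta.$$
The saddle value is $(0,0)$ for the weight $(\frac12,\frac12)$, and $(\frac12,\frac12)$ for the weight $(\frac13,\frac23)$. So the common weight in Theorem 3.1 of [7] is necessary.

Taking $F(x,u;a)=a^T(x-u)$, Theorem 3.4 also shows that Remark 3.1 of [7] fails for $l\geqq2$ when pseudoconvexity and pseudoconcavity, in their usual sense, are imposed on the individual objectives.

Finally, the points constructed in Theorem 3.5 satisfy complementarity coordinate by coordinate, so they also satisfy the split constraints of [7]. For convex-concave data in that model, at most countably many values at regular saddle points are efficient for both programs with free weights. Each such value is the saddle value for a whole open set of weights.

## References

1. Dorn, WS: A symmetric dual theorem for quadratic programs. J Oper Res Soc Jpn. **2**, 93–97 (1960)
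2. Dantzig, GB, Eisenberg, E, Cottle, RW: Symmetric dual nonlinear programs. Pacific J Math. **15**, 809–812 (1965)
3. Weir, T, Mond, B: Symmetric and self duality in multiple objective programming. Asia-Pacific J Oper Res. **5**, 124–133 (1988)
4. Mond, B, Schechter, M: Nondifferentiable symmetric duality. Bull Aust Math Soc. **53**, 177–188 (1996)
5. Bector, CR, Chandra, S, Abha: On mixed symmetric duality in multiobjective programming. Opsearch. **36**, 399–407 (1999)
6. Mishra, SK, Wang, SY, Lai, KK, Yang, FM: Mixed symmetric duality in nondifferentiable multiobjective mathematical programming. Eur J Oper Res. **181**, 1–9 (2007)
7. Li, J, Gao, Y: Non-differentiable multiobjective mixed symmetric duality under generalized convexity. J Inequal Appl. **2011**, 23 (2011)
8. Nikaidô, H: On von Neumann's minimax theorem. Pacific J Math. **4**, 65–72 (1954)
9. Sion, M: On general minimax theorems. Pacific J Math. **8**, 171–176 (1958)
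10. Corley, HW: Games with vector payoffs. J Optim Theory Appl. **47**, 491–498 (1985)
11. Nieuwenhuis, JW: Some minimax theorems in vector-valued functions. J Optim Theory Appl. **40**, 463–475 (1983)
12. Ferro, F: A minimax theorem for vector-valued functions. J Optim Theory Appl. **60**, 19–31 (1989)
13. Hamel, AH, Löhne, A: Lagrange duality in set optimization. J Optim Theory Appl. **161**, 368–397 (2014)
14. Gale, D, Kuhn, HW, Tucker, AW: Linear programming and the theory of games. In: Koopmans, TC (ed.) Activity Analysis of Production and Allocation, pp. 317–329. Wiley, New York (1951)
15. Aumann, RJ, Maschler, M: Repeated Games with Incomplete Information. MIT Press, Cambridge (1995)
16. Bregman, LM, Fokin, IN: On separable non-cooperative zero-sum games. Optimization. **44**, 69–84 (1998)
17. Cai, Y, Candogan, O, Daskalakis, C, Papadimitriou, C: Zero-sum polymatrix games: a generalization of minmax. Math Oper Res. **41**, 648–655 (2016)
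18. Harsanyi, JC: Games with incomplete information played by "Bayesian" players, III. Manag Sci. **14**, 486–502 (1968)
19. Rodrigues-Neto, JA: From posteriors to priors via cycles. J Econ Theory. **144**, 876–883 (2009)
20. Samet, D: Common priors and separation of convex sets. Games Econ Behav. **24**, 172–174 (1998)
21. Browder, FE: The fixed point theory of multi-valued mappings in topological vector spaces. Math Ann. **177**, 283–301 (1968)
22. Mangasarian, OL: Nonlinear Programming. McGraw-Hill, New York (1969)
23. Debreu, G: A social equilibrium existence theorem. Proc Natl Acad Sci USA. **38**, 886–893 (1952)
24. Ghose, D, Prasad, UR: Solution concepts in two-person multicriteria games. J Optim Theory Appl. **63**, 167–189 (1989)
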